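# A Converse of the Arrow–Barankin–Blackwell Theorem for Polyhedral-Valued Vector Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which sets are Pareto solution sets of set-valued vector optimization problems whose graph is a finite union of polyhedra. In Banach spaces, for cone-convex objectives on a polyhedron and arbitrary pointed convex ordering cones, the nonempty solution sets are exactly the connected finite unions of polyhedra. If generalized polyhedra are allowed, they are exactly the finite unions of generalized polyhedra. In both cases three criteria and a convex graph suffice. In Euclidean spaces the number of criteria can be reduced at linear cost: a nonempty Pareto solution set of a linear problem with $m$ constraints and $q$ criteria is a projection of that of a linear problem with $O(m+q)$ constraints and three criteria, or two if the set is bounded. For rational data we show that projected Pareto sets of linear problems are equivalent, under polynomial-time conversions, to projected chains of polyhedra listed by Boolean circuits. One strict inequality removes the chain condition. For closed sets, connectedness can replace that condition at polynomial cost if and only if $\mathrm{PSPACE}\subset\mathrm{P/poly}$.

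## 1. Introduction

Let $X$ and $Y$ be real Banach spaces, $C\subset Y$ a pointed convex cone, $\Gamma\subset X$, and $F:X\rightrightarrows Y$ a multifunction. We study the Pareto solution set $S$ and the Pareto optimal value set $V$ of
$$C\text{-}\min F(x)\quad\text{subject to } x\in\Gamma. \tag{SVOP}$$
The model case is the linear problem with $q$ criteria,
$$\mathbb R^q_+\text{-}\min Uz\quad\text{subject to } z\in P, \tag{LMOP}$$
where $P\subset\mathbb R^N$ is a polyhedron and $U$ is a matrix. By the theorem of Arrow, Barankin, and Blackwell [1] (the ABB theorem), its Pareto solutions form a pathwise connected finite union of polyhedra. Single-valued piecewise linear objectives in normed spaces are treated in [2, 3]. For set-valued objectives, Zheng [4] and He and Kong [5] proved the following. A G-polyhedron is a finite intersection of closed or open half-spaces.

**Theorem A** (see [4, 5]). *Let $\Gamma$ be a polyhedron, and let $F$ be $C$-convex with graph a finite union of polyhedra. Suppose that $C$ is closed and either has a weakly compact base or is polyhedral. Then $S$ and $V$ are pathwise connected finite unions of polyhedra.*

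**Theorem B** (see [5]). *Let $C$ be polyhedral, and let $\Gamma$ and the graph of $F$ be finite unions of G-polyhedra. Then $S$ and $V$ are finite unions of G-polyhedra.*

These are necessary conditions, and one might expect more to be true. For example, the efficient set of a closed convex set in $\mathbb R^q$ is contractible when nonempty [6], and the optimal values of a bicriteria problem lie on a curve. One might also expect the family of possible solution sets to grow with the number of criteria.

Our first aim is to describe the solution sets exactly. We show that Theorem A holds for every pointed convex cone, closed or not (Theorem 5). Conversely, every nonempty connected finite union of polyhedra is the solution set of a problem with three criteria whose graph is one polyhedron (Theorem 10). If the graph may be one G-polyhedron, every nonempty finite union of G-polyhedra occurs (Theorem 11).

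Our second and main aim is a converse that respects the size of the problem. Here the spaces are Euclidean, the cones are polyhedral, and graphs are described with auxiliary variables. For nonempty solution sets we prove the following.

1. Any number of criteria can be reduced to three, and to two if $S$ is bounded, without changing $S$ and with only linear growth in the number of constraints (Theorem 6). The number three is optimal (Example 7).
2. For rational data, describing $S$ by a problem with a polyhedral graph is polynomial-time equivalent to describing it by a circuit that lists a chain of polyhedra, each meeting the next (Theorem 12). The chain may be exponentially long.
3. Every rational problem covered by Theorem B, convex or not, reduces in polynomial time to a linear problem with three criteria and one strict inequality (Theorem 13).
4. For closed connected solution sets, that strict inequality can always be removed at polynomial cost if and only if $\mathrm{PSPACE}\subset\mathrm{P/poly}$ (Theorem 14).

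The closest earlier work concerns bilevel and parametric linear programming. Basu, Ryan, and Sankaranarayanan [7] showed that projections of bilevel linear feasible sets are exactly the finite unions of polyhedra. Their model allows upper-level constraints and any number of leader variables. Hempel, Goulart, and Lygeros [8] obtained every continuous piecewise affine function from a parametric linear program. Fülöp [9] related bilevel programs to efficient sets, and Löhne and Weißing [10] proved the equivalence of polyhedral projection and multiobjective linear programming. In these two reductions the number of criteria grows with the input.

One-parameter linear programs can have exponentially many breakpoints [11]. Sugishita and Carvalho [12] proved that bilevel linear programming with one leader variable is NP-complete. We use two ideas from their paper: a lexicographic program can extract the digits of its parameter, and its objectives can be aggregated uniformly in that parameter. Their construction encodes a decision problem, whereas ours must produce a prescribed set and no other point.

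## 2. Preliminaries

All cones contain $0$, and $C$ is pointed if $C\cap(-C)=\{0\}$. Cones are not assumed closed. For $A\subset Y$ put
$$\mathrm E(A,C):=\{a\in A: A\cap(a-C)=\{a\}\}.$$
Then $V=\mathrm E(F(\Gamma),C)$ and $S=\Gamma\cap F^{-1}(V)$. Weak Pareto solutions are defined in the same way with the cone $\operatorname{int}(C)\cup\{0\}$. The values of $F$ may be empty. We call $F$ $C$-convex if $\operatorname{Gr}(F)+(\{0\}\times C)$ is convex. A polyhedron is a finite intersection of closed half-spaces. On $\mathbb R^N$ we use the maximum norm, $\mathbf 1$ is the all-ones vector, and $\pi$ is the projection onto the first $n$ coordinates.

A *lift* of a set $S\subset\mathbb R^n$ is a problem (LMOP) whose Pareto solution set is mapped onto $S$ by $\pi$. In a *G-lift*, $P$ may be a G-polyhedron. Given a lift or G-lift, put
$$F(x):=\{Uz: z\in P,\ \pi z=x\}. \tag{1}$$
Then $\operatorname{Gr}(F)$ is a polyhedron or G-polyhedron, respectively, and $S$ is the solution set of (SVOP) with $\Gamma=\mathbb R^n$ and $C=\mathbb R^q_+$. Conversely, consider (SVOP) in Euclidean spaces with polyhedral $\Gamma$ and $\operatorname{Gr}(F)$, and with a pointed cone $C=\{y:Ly\ge0\}$. It gives a lift of its solution set with $z=(x,y)$ and $Uz=Ly$. Thus lifts are the polyhedral problems (SVOP), written with auxiliary variables.

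We use three standard facts. For the first two, see [13].

**(P1)** In Euclidean spaces, linear images of polyhedra are polyhedra, and likewise for G-polyhedra, by Fourier–Motzkin elimination. The same holds for the projections of $X\times Y$ onto $X$ and $Y$, since only finitely many functionals are involved.

**(P2)** A nonempty polyhedron $Q\subset\mathbb R^N$ equals $\operatorname{conv}\mathcal V+\operatorname{cone}\mathcal R$ with $\mathcal V,\mathcal R$ finite. If $\pi(Q)$ is bounded, then $\pi(Q)=\pi(\operatorname{conv}\mathcal V)$. For rational data, each generator can be chosen of polynomial encoding length, with $\mathcal R$ integral, and linear programs can be solved in polynomial time.

**(P3)** A point of $P$ is a Pareto solution of (LMOP) if and only if it minimizes $\langle w,Uz\rangle$ on $P$ for some $w\geq\mathbf 1$ [1, 14]. In particular, the Pareto solutions form a union of faces of $P$.

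For $P=\{z:Mz\le b\}$, let $I(z)$ be the set of rows active at $z$, and put $T_I:=\{v:M_Iv\le0\}$. Then $T_{I(z)}$ is the cone of feasible directions at $z$.

The next lemma combines the aggregation in [12, Lemma 6] with a variant of the reduction in [9].

**Lemma 1.** *Let $P\subset\mathbb R^N$ be a polyhedron, $p:\mathbb R^N\to\mathbb R^d$ a linear map, and $\ell_1,\dots,\ell_J$ linear functionals. Let $\Lambda$ be the set of $z\in P$ that minimize $(\ell_1,\dots,\ell_J)$ lexicographically on the fiber $\{z'\in P:pz'=pz\}$. Then $\Lambda$ is both the Pareto and the weak Pareto solution set of a problem (LMOP) on $P$ with $d+1$ criteria. For rational data, the criteria can be computed in polynomial time.*

*Proof.* Fix finitely many generators for each cone $T_I\cap\ker p$. A point $z\in P$ lies in $\Lambda$ if and only if no generator $v$ of $T_{I(z)}\cap\ker p$ makes $(\ell_1(v),\dots,\ell_J(v))$ lexicographically negative. For large $\nu$, the functional $\ell:=\sum_j\nu^{J-j}\ell_j$ is negative at exactly these generators. So $\Lambda$ consists of the points that minimize $\ell$ on their fibers.

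By duality, $z\in\Lambda$ if and only if the system
$$\ell+p^{T}w+M_I^{T}y=0,\qquad y\ge0, \tag{2}$$
is solvable for $I=I(z)$. In that case $z$ minimizes $\ell+\langle w,p(\cdot)\rangle$ on all of $P$. Fix one solution for each $I$ for which (2) is solvable, and let $B>0$ bound the norms of these vectors $w$. The simplex with vertices $w_0:=-2B\mathbf 1$ and $w_j:=w_0+4dBe_j$, $1\le j\le d$, contains $[-B,B]^d$ in its interior. Take the criteria
$$U_j:=\ell+\langle w_j,p(\cdot)\rangle,\qquad 0\le j\le d.$$
Each $z\in\Lambda$ minimizes a strictly positive combination of them and is therefore a Pareto solution. If $z\in P\setminus\Lambda$, another point of its fiber improves every criterion strictly.

For rational data, (P2) gives bounds of polynomial length that can serve as $\nu$ and $B$. The generators need not be computed. $\square$

A *program* consists of three parts.

- There are $d$ real parameters, restricted by linear inequalities.
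- There is a sequence of *gates*. A gate is a variable with an intended value $\max\{\alpha,\beta\}$ or $\min\{\alpha,\beta\}$, where $\alpha$ and $\beta$ are affine in the parameters and the earlier gates.
- There is a *final block* of further variables, linear constraints, and a possibly empty sequence of linear objectives. Its constraints may involve the parameters and gates. They must be solvable for every allowed parameter value when the gates have their intended values.

An *output* consists of an allowed parameter value, the intended gate values, and a lexicographically optimal solution of the final block.

**Lemma 2.** *The outputs of a program with $d$ parameters form both the Pareto and the weak Pareto solution set of a problem (LMOP) with $d+1$ criteria. This problem has the same variables as the program and two additional inequalities per gate. For rational data it can be computed in polynomial time.*

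*Proof.* For a maximum gate $g$, impose $g\ge\alpha$ and $g\ge\beta$, with objective $g$. For a minimum gate, impose $g\le\alpha$ and $g\le\beta$, with objective $-g$. List these objectives in the order of the gates, followed by those of the final block.

Fix the parameters. Some feasible point has all the intended gate values. By induction along the gates, lexicographic minimization forces each gate to its intended value. The lexicographic minimizers are thus the outputs. Apply Lemma 1, with $p$ the projection onto the parameters. $\square$

The following is a homogeneous form of the familiar folding construction; compare [12, 15].

**Lemma 3.** *Let $h>0$ and $0\le\tau\le2^rh$, where $h$ and $\tau$ are affine in the parameters. Put $\lambda:=\operatorname{dist}(\tau,h\mathbb Z)$ and $k:=\lfloor\tau/h\rfloor$. Let a Boolean circuit of size $c$ compute bits $\beta_e(k)$ from the $r$ binary digits of $k$. Then $O(r+c)$ gates yield $\lambda$ and all the products $\lambda\beta_e(k)$. When $\lambda=0$, these products are zero.*

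*Proof.* Put $u_0:=\tau$ and, for $1\le i\le r$,
$$v_i:=\max\{u_{i-1}-2^{r-i}h,\,0\},\qquad u_i:=u_{i-1}-2v_i. \tag{3}$$
Then $u_i\in[0,2^{r-i}h]$, and $u_i$ is either $u_{i-1}$ or its reflection in $2^{r-i}h$. Distances to $h\mathbb Z$ are preserved. Hence $\lambda=\min\{u_r,h-u_r\}$, and each $v_i$ is either zero or at least $\lambda$. Therefore $\min\{\lambda,v_i\}=\lambda g_i$, where $g_i=1$ if $v_i>0$ and $g_i=0$ otherwise.

Suppose $\lambda>0$. Let $k_1,\dots,k_r$ be the digits of $k$, most significant first, and put $k_0:=0$. A reflection complements the remaining digits, so $g_i\equiv k_i+k_{i-1}\pmod 2$. Thus $O(r)$ Boolean operations recover the digits from the $g_i$.

On $\{0,\lambda\}$, conjunction, disjunction, and negation are given by $\min$, $\max$, and $a\mapsto\lambda-a$. This evaluates the circuit. If $\lambda=0$, all these operations return zero. $\square$

## 3. Structure and Connectedness for Arbitrary Ordering Cones

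A pointed polyhedral cone exists only in a finite dimensional space, so both cases of Theorem A involve compactness. In this section we remove all assumptions on the pointed convex cone.

**Proposition 4.** *Let $K$ be a pointed convex cone in a Banach space $Z$, and let $A\subset Z$ be a finite union of G-polyhedra such that $A+K$ is convex. Then $\mathrm E(A,K)$ is a finite union of G-polyhedra. If $A$ is a finite union of polyhedra, then $\mathrm E(A,K)$ is a pathwise connected finite union of polyhedra.*

*Proof.* We may assume that $E:=\mathrm E(A,K)$ is nonempty.

*Step 1: reduction to finite dimension, as in [4, 5].* Write $A=\varphi^{-1}(A')$, where $\varphi:Z\to\mathbb R^d$ is a continuous linear surjection and $A'$ is a set of the same kind as $A$. Since $E\ne\emptyset$, we have $K\cap\ker\varphi=\{0\}$. It follows that $\varphi(K)$ is pointed and that $E=\varphi^{-1}(\mathrm E(A',\varphi(K)))$. Also $A'+\varphi(K)$ is convex. We may therefore take $Z=\mathbb R^d$. Put $D:=A+K$. Pointedness gives
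$$y-c\notin D\qquad(y\in E,\ c\in K\setminus\{0\}). \tag{4}$$

*Step 2: structure.* Let $y=\theta z+(1-\theta)z'\in E$, with $z,z'\in A$ and $0<\theta<1$. If $z-c\in A$ for some nonzero $c\in K$, then $y-\theta c\in\operatorname{conv}A\subset D$, contrary to (4). So $z\in E$.

Partition each piece of $A$ according to which of its weak inequalities are active. The resulting cells are relatively open G-polyhedra. By the preceding observation, a cell that meets $E$ lies in $E$. If the pieces are closed, the closure of that cell also lies in $E$. This proves the structural assertions.

*Step 3: connectedness.* Let the pieces $A_j$ be nonempty polyhedra. Let $W$ be the convex cone of linear functionals bounded below on $D$. Each $w\in W$ is nonnegative on $K$ and attains its minimum on $A$. Let $A^w$ be the set of these minimizers, and put $K^w:=K\cap\ker w$. Then $A^w+K^w$ is the set of minimizers of $w$ on $D$, so it is convex. Moreover,
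$$E^w:=E\cap A^w=\mathrm E(A^w,K^w).$$
Let $W^\circ$ be the set of $w\in W$ that do not vanish identically on $K$. By induction on $\dim D$, we prove the following whenever $E\ne\emptyset$:

- (a) if $K\ne\{0\}$, every $y\in E$ lies in $A^w$ for some $w\in W^\circ$;
- (b) $E^w\ne\emptyset$ for every $w\in W$;
- (c) $E$ is connected.

If $K=\{0\}$, then $E=A$ is convex and there is nothing to prove. Let $K\neq\{0\}$. The induction hypothesis applies to $(A^w,K^w)$ whenever $w$ is nonconstant on $D$ and $E^w\ne\emptyset$.

For (a), note that by (4) the point $y$ is not in the relative interior of $D$. So $y\in A^w$ for some $w\in W$ that is nonconstant on $D$. If $w\in W^\circ$, we are done. Otherwise $K^w=K$. By induction, there is a functional $u$ that is nonnegative and not identically zero on $K$, and is minimized on $A^w$ at $y$.

Consider a piece $A_j=\operatorname{conv}\mathcal V_j+\operatorname{cone}\mathcal R_j$ that meets $A^w$. For $v\in\mathcal V_j$, either $w(v)>w(y)$, or $w(v)=w(y)$ and $u(v)\ge u(y)$. For $\rho\in\mathcal R_j$, either $w(\rho)>0$, or $w(\rho)=0$ and $u(\rho)\ge0$. Hence, for small $\varepsilon>0$,
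$$w+\varepsilon u\ge(w+\varepsilon u)(y)\quad\text{on } A_j+K$$
for all such pieces. For the remaining pieces there is $\delta>0$ with $w\ge w(y)+\delta$ on $A_j+K$, so these sets miss a neighborhood of $y$. Thus $y$ is a local minimizer of $w+\varepsilon u$ on the convex set $D$, and hence a global one. Since $w+\varepsilon u\in W^\circ$, this proves (a).

For (b) and (c), use (a) to fix $w_0\in W^\circ$ with $E^{w_0}\ne\emptyset$. Let $w_1\in W$. If $w_1$ is constant on $D$, then $E^{w_1}=E$. Otherwise every $w_s:=(1-s)w_0+sw_1$, $0\le s\le1$, is nonconstant on $D$.

The polyhedron generated by all the $\mathcal V_j$ and $\mathcal R_j$ contains $A$ and has the same minimum of $w_s$ as $A$. Strict inequalities among its generators persist under small changes of $s$. Therefore
$$A^{w_{s'}}\subset A^{w_s}\quad\text{for all $s'\in[0,1]$ near $s$.} \tag{5}$$
For such $s'$, nonemptiness of $E^{w_{s'}}$ implies that of $E^{w_s}$. The reverse implication is assertion (b) for $(A^{w_s},K^{w_s})$ and the functional $w_{s'}$. So nonemptiness is locally constant in $s$, and (b) follows.

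Each $E^{w_s}$ is connected by induction. By (5), the component of $E$ containing it is locally constant in $s$. Hence all the sets $E^w$, $w\in W^\circ$, lie in one component, and by (a) they cover $E$. This proves (c). Finally, a connected finite union of polyhedra is pathwise connected. $\square$

**Theorem 5.** *Let $C$ be any pointed convex cone, and let $F$ be $C$-convex.*

*(i) If $\Gamma$ is a polyhedron and $\operatorname{Gr}(F)$ is a finite union of polyhedra, then $S$ and $V$ are pathwise connected finite unions of polyhedra.*

*(ii) If $\Gamma$ is a G-polyhedron and $\operatorname{Gr}(F)$ is a finite union of G-polyhedra, then $S$ and $V$ are finite unions of G-polyhedra.*

*Proof.* Put
$$A:=\operatorname{Gr}(F)\cap(\Gamma\times Y),\qquad K:=\{(0,0)\}\cup\big(X\times(C\setminus\{0\})\big).$$
Then $K$ is a pointed convex cone, and $\mathrm E(A,K)=\{(x,y)\in A:y\in V\}$. By $C$-convexity, $\operatorname{conv}A\subset A+(\{0\}\times C)\subset A+K$. Hence $A+K=\operatorname{conv}A+K$ is convex. The sets $S$ and $V$ are the two projections of $\mathrm E(A,K)$, so Proposition 4 and (P1) apply. $\square$

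## 4. Reduction to Two or Three Criteria

We let a parameter run through all the faces of the feasible set and replace each point visited by a Pareto solution that dominates it. Efficient faces survive this replacement.

**Theorem 6.** *Suppose that a nonempty set $S\subset\mathbb R^n$ has a lift with $q$ criteria, $N$ variables, and $m\ge1$ inequalities. Then $S$ has a lift with three criteria, $2N+O(m)$ variables, and $O(m+q)$ inequalities. If $S$ is bounded, two criteria suffice. The implied constants are absolute. For rational data, the new lift can be computed in polynomial time.*

*Proof.* Let the given lift have feasible set $P=\{z:Mz\le b\}$ and objective $U$. Take parameters $(t,h)$ with $h\ge1$ and $0\le t\le2^mh$. By Lemma 3, $O(m)$ gates yield
$$\zeta:=\lambda\,(k_1,\dots,k_m),$$
where $\lambda=\operatorname{dist}(t,h\mathbb Z)$ and the $k_i$ are the digits of $\lfloor t/h\rfloor$. The final block has variables $z,z',\delta$ and constraints
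$$z,z'\in P,\qquad Uz\le Uz',\qquad b-Mz'\le\zeta+\delta\mathbf 1,\qquad\delta\ge0. \tag{6}$$
Its objectives are first $\delta$ and then $\langle\mathbf 1,Uz-Uz'\rangle$. The constraints can be met with $z=z'$ and $\delta$ large, so this is a program.

In every output, $z$ is a Pareto solution of the given problem. Otherwise, replacing $z$ by a dominating point would preserve (6) and decrease the second objective.

Conversely, let $\bar z$ be a Pareto solution. Choose $k$ with $k_i=0$ exactly for $i\in I(\bar z)$. Take
$$h\ge\max\{1,\,2\|b-M\bar z\|\},\qquad t=(k+\tfrac12)h. \tag{7}$$
Then $\lambda=h/2$, and $(z,z',\delta)=(\bar z,\bar z,0)$ satisfies (6). Any solution of (6) with $\delta=0$ has $z'$ in the smallest face of $P$ containing $\bar z$. By (P3), $z'$ is then a Pareto solution, and so $Uz=Uz'$. Thus the second objective vanishes whenever $\delta=0$, and $(\bar z,\bar z,0)$ is optimal.

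The outputs therefore project onto the original Pareto solution set. Lemma 2 gives the required lift with three criteria.

Now let $S$ be bounded. Apply (P2) to each face consisting of Pareto solutions. Every point of $S$ is then $\pi\bar z$ for a Pareto solution $\bar z$ in one fixed bounded set. So a single value of $h$ serves in (7), and for rational data it can be taken of polynomial length. With $h$ fixed there is one parameter, and Lemma 2 gives two criteria. $\square$

**Example 7.** *The union $S$ of the three nonnegative coordinate half-axes in $\mathbb R^3$ has no lift with two criteria.* It has one with three by Proposition 8 below.

Suppose that a bicriteria lift exists. Each face consisting of Pareto solutions projects into one half-axis. Hence, for each $i$, there is a ray $z_i+\mathbb R_+v_i$ of Pareto solutions such that $\pi v_i=e_i$ and $\pi z_i$ is a positive multiple of $e_i$.

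For $i\ne j$, the vector $Uv_i$ is not a nonnegative multiple of $Uv_j$. Otherwise $z_j+v_i$ would be feasible and have a Pareto optimal value, although $\pi z_j+e_i\notin S$. In particular, $Uv_i\ne0$.

The rays $Uz_i+\mathbb R_+Uv_i$ lie in the optimal value set, which has at most one point with any given first coordinate. So each $Uv_i$ has a nonzero first coordinate, and two of these coordinates have the same sign. The two corresponding rays eventually coincide. Their directions are then positive multiples of each other, a contradiction.

## 5. The Converse of the ABB Theorem

A *chain* is a sequence $Q_0,\dots,Q_{2^r-1}$ of polyhedra in $\mathbb R^N$, with $r\ge1$, such that $Q_{k-1}\cap Q_k\ne\emptyset$ for $1\le k<2^r$. We write
$$Q_k=\{z:H(k)(z,1)\le0\},\qquad H(k)=\sum_e\beta_e(k)H_e, \tag{8}$$
where the $H_e$ are fixed real matrices and a Boolean circuit computes the bits $\beta_e(k)$. Every chain has such a description: pad its matrices to a common format, take $H_e=H(e)$, and let $\beta_e(k)=1$ exactly when $k=e$. Some chains have far shorter descriptions.

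**Proposition 8.** *For every chain, the set $S=\pi(\bigcup_kQ_k)$ has a lift with three criteria, and one with two criteria if $S$ is bounded. All weak Pareto solutions of these lifts are Pareto solutions. For rational $H_e$, the lifts can be computed in polynomial time from the circuit and the matrices $H_e$.*

*Proof.* As in disjunctive programming [16], we homogenize. Put
$$\widehat Q_k:=\{\xi=(z,\mu):H(k)\xi\le0,\ \mu\ge0\}.$$
This is a convex cone, and $(z,1)\in\widehat Q_k$ if and only if $z\in Q_k$. Choose $\rho\ge1$ so that each $Q_{k-1}\cap Q_k$ contains a point of norm at most $\rho$. Take parameters $(t,h)$ with
$$h\ge4\rho,\qquad h/2\le t\le(2^r-\tfrac12)h.$$
Apply Lemma 3 to $\tau=t$, obtaining $\lambda$ and $k$, and to $\tau=t+h/2$, obtaining $\lambda'$ and $k'$. Then $\lambda+\lambda'=h/2$. If $\lambda'>0$, then $1\le k'<2^r$. If both $\lambda$ and $\lambda'$ are positive, then $k\in\{k'-1,k'\}$. The gates supply the numbers
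$$\lambda\beta_e(k),\qquad\lambda'\beta_e(k'-1),\qquad\lambda'\beta_e(k').$$

Write $B_e:=\lambda\beta_e(k)$. Consider the following linear constraints on $\xi=(z,\mu)$ and auxiliary vectors $\eta_e$:
$$\|\xi\|\le\lambda,\quad\mu\ge0,\quad\|\eta_e\|\le B_e,\quad\|\xi-\eta_e\|\le\lambda-B_e,\quad\sum_eH_e\eta_e\le0. \tag{9}$$
Since $B_e\in\{0,\lambda\}$, they force $\eta_e=\beta_e(k)\xi$. For $\lambda>0$ they therefore say exactly that $\xi\in\widehat Q_k$ and $\|\xi\|\le\lambda$. For $\lambda=0$ they say that $\xi=0$.

The final block has no objective. It uses three systems of type (9) to impose
$$\xi\in\widehat Q_k,\quad\|\xi\|\le\lambda,\qquad\xi'\in\widehat Q_{k'-1}\cap\widehat Q_{k'},\quad\|\xi'\|\le\lambda', \tag{10}$$
and it requires $\xi+\xi'=(z,1)$ for a new variable $z$. One of $\lambda,\lambda'$ is at least $\rho$. By the choice of $\rho$, we can give the corresponding vector last coordinate $1$ and take the other vector to be zero. So the block is solvable, and we have a program.

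Consider an output. If $\lambda>0$, both $\xi$ and $\xi'$ lie in $\widehat Q_k$, so $z\in Q_k$. If $\lambda=0$, then $\xi=0$ and $z\in Q_{k'}$.

Conversely, let $z\in Q_k$. Take $h\ge\max\{4\rho,2\|z\|\}$, $t=(k+\frac12)h$, $\xi=(z,1)$, and $\xi'=0$. This is an output. Thus the outputs project onto $\bigcup_kQ_k$, and Lemma 2 gives a lift with three criteria.

If $S$ is bounded, use (P2) to enlarge $\rho$ so that $\pi(Q_k)=\pi(Q_k\cap[-\rho,\rho]^N)$ for all $k$. Then we may fix $h=4\rho$, which leaves one parameter. For rational data, (P2) supplies a value of $\rho$ of polynomial length in either case. $\square$

**Proposition 9.** *Let $Q_0,\dots,Q_{2^r-1}$ be G-polyhedra in $\mathbb R^N$. Then $S=\pi(\bigcup_kQ_k)$ has a G-lift with three criteria and exactly one strict inequality. If $S$ is bounded, two criteria suffice.*

*Proof.* Write $Q_k=\{z:H(k)(z,1)\le0,\ H'(k)(z,1)<0\}$. Choose $\rho$ so that the closure of each nonempty $Q_k$ meets $[-\rho,\rho]^N$, and put $Z:=[-\rho,\rho]^N\times\{0\}$. If $Q_k$ is empty, put $\widetilde Q_k:=Z$. Otherwise put
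$$\widetilde Q_k:=\{(z,s):H(k)(z,1)\le0,\ H'(k)(z,1)+s\mathbf 1\le0,\ 0\le s\le1\}. \tag{11}$$
Then $Z,\widetilde Q_0,Z,\widetilde Q_1,\dots$ is a chain. Let $\widetilde S$ be the image of its union under $(z,s)\mapsto(\pi z,s)$. We have
$$S=\{x:(x,s)\in\widetilde S\text{ for some }s>0\}.$$
If $S$ is bounded, so is $\widetilde S$, because the points $z$ in (11) lie in the closure of $Q_k$.

Take the lift of $\widetilde S$ from Proposition 8 and add the constraint $s>0$. If a point with $s>0$ is dominated in the old feasible set, it is also dominated by nearby points of the segment joining it to a dominating point. These nearby points satisfy $s>0$. Hence the new Pareto solutions are exactly the old ones with $s>0$. $\square$

**Theorem 10.** *For a nonempty subset $S$ of a Banach space $X$, the following are equivalent.*

*(i) $S$ is the Pareto solution set of (SVOP) for some Banach space $Y$, some pointed convex cone $C$, some polyhedron $\Gamma$, and some $C$-convex $F$ whose graph is a finite union of polyhedra.*

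*(ii) $S$ is a connected finite union of polyhedra.*

*(iii) $S$ is the Pareto solution set of (SVOP) with $\Gamma=X$, $Y=\mathbb R^3$, $C=\mathbb R^3_+$, and $\operatorname{Gr}(F)$ a polyhedron.*

*Proof.* Theorem 5 shows that (i) implies (ii), and clearly (iii) implies (i).

Assume (ii). Write $S=\varphi^{-1}(S')$, where $\varphi:X\to\mathbb R^n$ is a continuous linear surjection and $S'$ is a connected finite union of nonempty polyhedra. The intersection graph of these polyhedra is connected. A walk through all its vertices, padded by repetitions, is a chain with union $S'$. Proposition 8 and (1) give a multifunction $F':\mathbb R^n\rightrightarrows\mathbb R^3$ with polyhedral graph and solution set $S'$. Take $F:=F'\circ\varphi$. $\square$

**Theorem 11.** *For a nonempty subset $S$ of a Banach space $X$, the following are equivalent.*

*(i) $S$ is the Pareto solution set of (SVOP) for some Banach space $Y$, some pointed convex cone $C$, some G-polyhedron $\Gamma$, and some $C$-convex $F$ whose graph is a finite union of G-polyhedra.*

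*(ii) $S$ is a finite union of G-polyhedra.*

*(iii) $S$ is the Pareto solution set of (SVOP) with $\Gamma=X$, $Y=\mathbb R^3$, $C=\mathbb R^3_+$, and $\operatorname{Gr}(F)$ a G-polyhedron.*

*Proof.* Argue as for Theorem 10, using Theorem 5(ii) and Proposition 9. No walk is needed. $\square$

## 6. Solution Sets of Problems of Polynomial Size

In this section all data are rational, and size means binary encoding length.

A *succinct list* is a Boolean circuit that maps each $k\in\{0,\dots,2^r-1\}$ to an integer system of weak and strict inequalities in $N$ variables. The systems are written in binary in a fixed format. The list *describes* the set $\pi(\bigcup_kQ_k)$, where $Q_k$ is the G-polyhedron defined by the $k$th system. It is a *succinct chain* if there are no strict inequalities and the $Q_k$ form a chain.

Polynomial-time algorithms can be turned into circuits in polynomial time, so we specify lists by algorithms. The conversions below assume the chain condition, and boundedness where it is mentioned, without testing them.

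**Theorem 12.** *The following descriptions of a nonempty set $S\subset\mathbb R^n$ can be converted into one another in polynomial time:*

*(i) a lift with any number of criteria;*

*(ii) a succinct chain;*

*(iii) a lift with three criteria.*

*For bounded $S$, three may be replaced by two.*

*Proof.* A description (iii) is a description (i). A succinct chain has the form (8), where the $\beta_e$ are the output bits in two's complement and each $H_e$ is a signed power of two times a matrix unit. So Proposition 8 converts (ii) into (iii).

It remains to convert a lift, with feasible set $P=\{z:Mz\le b\}$ and objective $U$, into a succinct chain. For $I\subset\{1,\dots,m\}$ consider the system
$$U^Tw+M_I^Ty=0,\qquad w\ge\mathbf 1,\quad y\ge0. \tag{12}$$
By (P3) and duality, it is solvable when $I=I(z)$ for a Pareto solution $z$. Since $S\neq\emptyset$, it is in particular solvable for $I=\{1,\dots,m\}$. Let $w_I$ be the weight returned by a fixed polynomial-time algorithm. If (12) has no solution, use the weight for the full index set.

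Every functional $\langle w_I,U(\cdot)\rangle$ is bounded below on $P$. Every Pareto solution $z$ minimizes the one with $I=I(z)$. Arrange the $2^m$ weights cyclically, in the binary order of the sets $I$. For two consecutive weights $w,w'$ and $0\le\theta\le1$, let
$$\Phi(\theta):=\operatorname*{argmin}_{z\in P}\ \langle(1-\theta)w+\theta w',Uz\rangle.$$
This is a nonempty face consisting of Pareto solutions.

Choose integral generators of polynomial length for all the cones $T_I$. A point $z\in P$ lies in $\Phi(\theta)$ if and only if
$$f_v(\theta):=\langle(1-\theta)w+\theta w',Uv\rangle\ge0$$
for every generator $v$ of $T_{I(z)}$. There is a polynomially bounded integer $\gamma$, independent of $w,w'$, such that every zero of a nonconstant $f_v$ is a fraction with denominator at most $2^\gamma$.

Divide $[0,1]$ into closed intervals $\Delta$ of length $2^{-2\gamma-1}$. Each contains at most one fraction with denominator at most $2^\gamma$. Let $\theta_\Delta$ be this fraction if it exists, and the midpoint of $\Delta$ otherwise. It can be computed in polynomial time by continued fractions [13, Chapter 6].

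No nonconstant $f_v$ vanishes on $\Delta\setminus\{\theta_\Delta\}$. So an $f_v$ that is nonnegative at some $\theta\in\Delta$ is nonnegative at $\theta_\Delta$. Hence
$$\Phi(\theta)\subset\Phi(\theta_\Delta)\qquad(\theta\in\Delta). \tag{13}$$

List the faces $\Phi(\theta_\Delta)$ in the order of the intervals, and concatenate these lists over all consecutive pairs of weights. By (13), two successive terms both contain the optimal face at their common endpoint, so we obtain a chain. Again by (13), the chain contains the optimal face of every $w_I$. Its union is therefore the Pareto solution set.

The chain has $2^{m+2\gamma+1}$ terms. Each is obtained in polynomial time from its index, by solving a linear program and adding the optimal value constraint to $P$. $\square$

**Theorem 13.** *The following descriptions of a nonempty set $S\subset\mathbb R^n$ can be converted into one another in polynomial time:*

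*(i) a matrix $U$ and explicitly given G-polyhedra $G_1,\dots,G_J\subset\mathbb R^N$ such that $S$ is the projection of the Pareto solution set of $\mathbb R^q_+\text{-}\min Uz$ on $\bigcup_jG_j$;*

*(ii) a succinct list;*

*(iii) a G-lift with three criteria and one strict inequality.*

*For bounded $S$, three may be replaced by two.*

Description (i) includes every rational problem of Theorem B in Euclidean spaces, by the substitution following (1).

*Proof.* Description (iii) is a case of (i). The proof of Proposition 9 converts (ii) into (iii) in polynomial time. Indeed, $\rho$ can be taken of polynomial length, and emptiness of $Q_k$ is tested by maximizing $s$ in (11). Thus the chain used there is succinct.

Now take a description (i). A point $z\in G_i$ is a Pareto solution if and only if, for each $j$, there is no $z'$ with
$$z'\in G_j,\qquad Uz'\le Uz,\qquad\langle\mathbf 1,Uz'\rangle<\langle\mathbf 1,Uz\rangle.$$
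Write this system as $B_jz'\le a_j(z)$, $B_j'z'<a_j'(z)$, with $a_j,a_j'$ affine. By Motzkin's transposition theorem [13, Chapter 7], it is unsolvable if and only if there is $(y,y')\ge0$ with $B_j^Ty+B_j'^Ty'=0$ and
$$\langle y,a_j(z)\rangle+\langle y',a_j'(z)\rangle\ \begin{cases}\le0&\text{if }y'\ne0,\\ <0&\text{if }y'=0.\end{cases} \tag{14}$$

We can take $(y,y')$ among fixed generators of the cone of multipliers. To see this, decompose a multiplier satisfying (14) as a positive combination of generators. Either some summand gives a negative value, or all give zero and one has $y'\ne0$. By (P2), we may therefore take $(y,y')$ integral and of polynomial length.

Let the index $k$ encode $i$ and one nonnegative integral vector $(y,y')$ of this length for each $j$. If all these vectors satisfy their equations, let $Q_k$ be the subset of $G_i$ defined by the $J$ inequalities (14). Otherwise let $Q_k$ be empty. This is a succinct list describing $S$. $\square$

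By Theorem 10, a closed connected set that has a G-lift also has a lift. We finally ask whether that lift can be kept small. Recall that $\mathrm{P/poly}$ is the class of languages decided by circuits of polynomial size.

We need a theorem of Cai and Furst [17], obtained by applying Barrington's construction [18] to quantified Boolean formulas. For each language $\mathcal L\in\mathrm{PSPACE}$ there are a polynomial $\kappa$ and permutations $\sigma_{x,j}$ of $\{1,\dots,5\}$, for $0\le j<2^{\kappa(|x|)}$, computable from $(x,j)$ in polynomial time. Their product in the order of $j$ is a $5$-cycle if $x\in\mathcal L$ and the identity otherwise.

**Theorem 14.** *The following are equivalent.*

*(i) There is a polynomial $f$ such that every nonempty closed connected set with a G-lift of size $L$ has a lift of size at most $f(L)$.*

*(ii) $\mathrm{PSPACE}\subset\mathrm{P/poly}$.*

*Proof.* Assume (ii), and let $S$ be as in (i). By Theorem 13, it has a succinct list $(Q_k)_{k<2^r}$ of polynomial size. Since $S$ is closed, it is the union of the polyhedra $\pi(\operatorname{cl}Q_k)$ with $Q_k\ne\emptyset$. Their intersection graph is connected, and adjacency is tested by linear programming.

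Allowing repeated vertices, any two vertices are joined by a walk of length $2^r$. Choose this walk recursively, always taking the least possible midpoint. Savitch's recursion [19] then computes any specified vertex of it in polynomial space. Replace each empty term of the list by the first nonempty one, and concatenate the walks between cyclically consecutive terms.

Between successive terms $\operatorname{cl}Q_k$ and $\operatorname{cl}Q_{k'}$ of the resulting walk, insert $\{x\}\times\mathbb R^{N-n}$, where $x$ is a common point of their projections found by linear programming. We obtain a chain describing $S$. Each bit of each term is computable in polynomial space from the list and the index. By (ii), the chain has a circuit of polynomial size, and Theorem 12 gives (i).

Now assume (i). Let $\mathcal L\in\mathrm{PSPACE}$, and fix an input length $l$. Concatenate the sequences $(\sigma_{x,j})_j$ over all $x\in\{0,1\}^l$, and append equally many identity permutations. Call the result $\sigma_0,\dots,\sigma_{T-1}$. For $1\le a\le5$ and $0\le j\le T$ put
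$$p(a,j):=\big(e_{a+5(j\bmod2)},\,j\big)\in\mathbb R^{10}\times\mathbb R.$$
Call the last coordinate the height. Let $S$ be the union of all the segments $[p(a,j),p(\sigma_j(a),j+1)]$ and the simplex spanned by the five points $p(a,T)$.

The set $S$ is compact and connected. Below height $T$ it consists of five disjoint strands, each with exactly one point at each height. It has a succinct list of size polynomial in $l$. By Theorem 13, assumption (i), and Theorem 12, it has a succinct chain $(Q_k)$ of polynomial size. Put $P_k:=\pi(Q_k)$.

Choose $k_0$ with $p(1,0)\in P_{k_0}$. Reversing the chain if necessary, let $k_1\ge k_0$ be the first index from $k_0$ on for which $P_{k_1}$ reaches height $T$. For $k_0\le k\le k_1$, the part of $P_k$ below height $T$ is convex, and it meets $P_{k-1}$ when $k>k_0$. By induction, all these parts lie on the strand through $p(1,0)$.

Given the circuit, $k_0$, and $k_1$, we can find the point of this strand at any integer height $j<T$ in polynomial time. Let $\eta(k)$ be the maximal height on $P_k$, computed by linear programming. If $\eta(k_0)\ge j$, then $P_{k_0}$ contains the point. Otherwise bisection finds $k\in(k_0,k_1]$ with $\eta(k-1)<j\le\eta(k)$. Since $P_k$ is convex and meets $P_{k-1}$, it contains the point. One more linear program returns it.

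Given $x\in\{0,1\}^l$, find in this way the labels $a$ of the strand at the beginning and at the end of the block of $x$. A $5$-cycle has no fixed point, so the labels differ if and only if $x\in\mathcal L$. The circuit and the indices $k_0,k_1$ depend only on $l$ and have polynomial size. Hence $\mathcal L\in\mathrm{P/poly}$. $\square$

**Remark 15.** The size bounds concern lifts. Eliminating the auxiliary variables to describe $\operatorname{Gr}(F)$ directly may take exponentially many inequalities. The criteria in Lemma 1 have coefficients of polynomial length but possibly exponential magnitude. Finally, Theorems 10 and 11 classify the solution sets $S$; they do not classify the optimal value sets $V$.
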